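# A nonlinear reduction principle for systems of ergodic BSDEs, with a risk aversion threshold for regime-switching forward utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The ergodic cost of a system of ergodic Backward Stochastic Differential Equations is the time-preference rate of the associated regime-switching forward utility. We ask whether it decreases when the regimes switch faster. For every strictly convex coupling and every matrix of positive switching rates, we determine all generators for which this holds whatever the running costs. Up to its running cost, the generator must be quadratic, isotropic, reversible and independent of the regime. Its quadratic coefficient must also be at least an explicit threshold. In all other cases, switching between regimes of zero ergodic cost can create a positive cost. For power forward utilities with a fully hedgeable factor, the threshold corresponds to relative risk aversion 2.

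## Introduction

This paper studies how forward preferences depend on the speed at which a market changes regime. Forward utilities [MZ09] propagate an agent's preferences from the present instead of fixing them at a horizon. In a market driven by an ergodic factor $V$, the homothetic ones are described by ergodic BSDEs [FHT09, LZ17]. When the market also switches between regimes with rate matrix $Q$, Hu, Liang and Tang [HLT20] showed that one obtains a system of such equations sharing a single ergodic cost $\lambda$.

Broux-Quemerais, Kaakai, Matoussi and Sabbagh [BKMS26] allow a general coupling function $g$, design two numerical solvers, and interpret $\lambda$ as an endogenous time-preference rate. One of their experiments replaces $Q$ by $qQ$, which accelerates the chain without changing the share of time spent in each regime. The system becomes
$$
dY^i_t=-\Big(F^i(V_t,Z^i_t)+q\sum_j q^{ij}g(Y^j_t-Y^i_t)-\lambda(q)\Big)dt+(Z^i_t)^\top dW_t. \tag{0.1}
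$$
In their Table 4 the computed cost decreases from $q=0.01$ to $q=10$, and the two solvers disagree at $q=100$. This suggests two questions. Does faster switching lower the ergodic cost? Can switching produce a cost larger than that of every frozen regime?

Without a factor and with $g(s)=e^s-1$, the cost is the Perron root of $qQ$ plus a diagonal matrix. Its monotonicity is then Karlin's theorem [Kar82], which underlies the *reduction principle* of population genetics. Altenberg [Alt12a] extended it to resolvent positive operators perturbed by a potential. That result does not apply to (0.1), where the factor keeps its own speed, and accelerating only part of a dynamics can destroy monotonicity [Alt12b].

The closest work we know is by Liu, Lou, Peng and Zhou [LLPZ19]. They prove that the principal eigenvalue of a time-periodic parabolic operator with a fixed gradient drift is monotone in the frequency, and give a counterexample with a time-dependent drift. Symmetric cooperative systems are treated in [Liu25]. All these results concern linear eigenvalue problems, and (0.1) is in general not one. In finance, a Parrondo effect of regime switching is studied for log-optimal portfolios in [CY26].

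**Objective and contributions.** Theorem 2.1 answers both questions for general nonlinear generators, which need not be convex. When required for all running costs, monotonicity and the bound by the frozen costs are equivalent. They hold exactly when $F^i$ is the sum of a running cost, a common linear term making the factor reversible, and $\frac k2|z|^2$ with $k\ge k_*(g,Q)$. For $g(s)=e^s-1$ we find $k_*=1/2$ for every $Q$. The Cole–Hopf transform linearizes the system only at $k=1$, so the threshold is not visible in the linear theory.

Sufficiency uses a functional of Donsker–Varadhan type [DV75], as in [Kar82, LLPZ19]. The main work is the converse. Slow switching forces a family of invariant densities to depend monotonically on a potential. By trapping their mass near two points, we show that these densities must be Gibbs densities, and this identifies the generator.

For power utilities, the condition $k\ge1/2$ is automatic up to relative risk aversion 2. Beyond that value it bounds the hedgeable share of the factor risk (Corollary 3.1).

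Section 1 sets up the framework and defines $k_*$. Section 2 proves the characterization. Section 3 applies it to forward utilities and discusses the one-stock model of [BKMS26].

**Notations.** Let $\mathcal I=\{1,\dots,I\}$ with $I\ge2$, and $\mathcal T=C_c^\infty(\mathbb R^{d'})$. We write $B(v,r)$ for an open ball, and identify a measure with its density. The constant $C$ may change from line to line.

## 1. Systems of ergodic BSDEs with a switching speed

### 1.1 Assumptions and ergodic cost

Let $W$ be a $d$-dimensional Brownian motion and let $dV_t=\mu(V_t)dt+\kappa^\top dW_t$, with $\kappa\in\mathbb R^{d\times d'}$. Set
$$
a=\kappa^\top\kappa,\qquad \mathcal L=\tfrac12\mathrm{Tr}(aD^2)+\mu\cdot\nabla,\qquad H^i(v,p)=F^i(v,\kappa p),\qquad G^i(x)=\sum_{j\ne i}q^{ij}g(x^j-x^i).
$$
The following assumptions hold throughout.

**Assumption 1.1.** The matrix $a$ is positive definite, $\mu$ is Lipschitz, and $(\mu(v)-\mu(\bar v))\cdot(v-\bar v)\le-C_\mu|v-\bar v|^2$ with $C_\mu>0$.

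**Assumption 1.2.** The functions $H^i$ and $\nabla_pH^i$ are continuous, and bounded on $\mathbb R^{d'}\times B(0,R)$ for each $R$. Moreover
$$|H^i(v,p)-H^i(\bar v,p)|\le(C_0+C_v|p|)|v-\bar v|,\qquad C_v<C_\mu.$$

**Assumption 1.3.** The rate matrix $Q=(q^{ij})$ satisfies $q_{\min}=\min_{i\ne j}q^{ij}>0$. The function $g$ is $C^1$, increasing and strictly convex, with $g(0)=0$ and $g'(0)=1$.

The normalization of $g'(0)$ only rescales $q$. Let $\pi$ be the invariant law of $Q$, and let $\phi(s)=g(s)-s$, which is positive for $s\neq0$. Then
$$
G^i(x)=(Qx)^i+\sum_{j\ne i}q^{ij}\phi(x^j-x^i),\qquad\text{hence}\qquad\sum_i\pi_iG^i(x)\ge0. \tag{1.1}
$$
Assumption 1.1 gives, for every $M$,
$$
\mathcal L|v|^2+2M|v|\le C_M-C_\mu|v|^2. \tag{1.2}
$$

The next result is a minor variant of the existence theorems in [HLT20, BKMS26]. Its proof is in Appendix A.

**Proposition 1.1.** *For each $q>0$ there are $y\in C^2(\mathbb R^{d'},\mathbb R^I)$ and $\lambda(q)\in\mathbb R$ such that*
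$$
\mathcal Ly^i+H^i(v,\nabla y^i)+qG^i(y)=\lambda(q),\qquad i\in\mathcal I, \tag{1.3}
$$
$$
|\nabla y^i|\le R_0:=\frac{C_0}{C_\mu-C_v},\qquad|y^i-y^j|\le\frac{2K}{q\,q_{\min}},\qquad K:=\max_i\sup_{v,\,|p|\le R_0}|H^i(v,p)|.
$$
*If $w\in C^2$ has bounded gradient and the left side of (1.3), evaluated at $w$, is at most (resp. at least) $\ell$ for all $v$ and $i$, then $\lambda(q)\le\ell$ (resp. $\lambda(q)\ge\ell$). In particular $\lambda(q)$ is unique.*

By Itô's formula, $(y^i(V),\kappa\nabla y^i(V))_{i\in\mathcal I}$ and $\lambda(q)$ form a Markovian solution of (0.1). The proposition also holds for a single equation. This defines the *frozen cost* $\lambda_i$ through $\mathcal Ly+H^i(v,\nabla y)=\lambda_i$.

A *running cost* is a bounded Lipschitz map $c:\mathbb R^{d'}\to\mathbb R^I$. The generators $F^i+c^i$ still satisfy Assumption 1.2, and we denote their costs by $\lambda^c(q)$ and $\lambda^c_i$.

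### 1.2 Invariant densities

For a bounded Borel vector field $b$, let $\mathcal L_b=\mathcal L+b\cdot\nabla$. By (1.2) and [BKRS15, Chapters 1, 2 and 4], there is a unique probability measure $m[b]$ with $\int\mathcal L_b\xi\,dm[b]=0$ for all $\xi\in\mathcal T$. Its density is positive, continuous and in $W^{1,2}_{\rm loc}$, and it is a weak solution of
$$
\mathrm{div}\big(\tfrac12a\nabla m-(\mu+b)m\big)=0. \tag{1.4}
$$
On a connected open set where $|b|\le M$, nonnegative solutions of (1.4) satisfy the Harnack inequality and Hölder estimates on compact subsets. The constants depend on $b$ only through $M$ [GT01, Chapter 8].

**Lemma 1.2.**

*(a) If $|b|\le M$ outside $B(0,R)$, then $\int|v|^2dm[b]\le C(M,R)$.*

*(b) If the $b_n$ are uniformly bounded, the densities $m[b_n]$ are locally bounded away from zero, uniformly in $n$. If also $b_n\to b$ in $L^1_{\rm loc}$, then $m[b_n]\to m[b]$ locally uniformly and in $L^1$.*

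*(c) If $u\in C^2$ and $\nabla u$, $\mathcal L_bu$ are bounded, then $\int\mathcal L_bu\,dm[b]=0$.*

*Proof.* Take a smooth $\Lambda\ge0$ that vanishes on $B(0,R)$ and equals $|v|^2$ outside $B(0,R+1)$. Then $\mathcal L_b\Lambda\le C(M,R)-C_\mu|v|^2$. Testing with concave, eventually constant truncations of $\Lambda$ gives (a).

In (b), tightness and the Harnack and Hölder estimates give local two-sided bounds and equicontinuity. Every limit is a probability solution of (1.4), hence equals $m[b]$.

For (c), test with $u\,\chi(\cdot/n)$ for a cutoff $\chi$. The error terms are bounded by $C(1+|v|)\mathbf 1_{\{|v|\ge n\}}$. ∎

### 1.3 The critical coefficient

Consider the following condition on a number $k\ge0$:
$$
\sum_{i\in\mathcal I}\pi_i\,e^{2kx^i}G^i(x)\le0\qquad\text{for all }x\in\mathbb R^I. \tag{1.5}
$$

**Lemma 1.3.** *There is $k_*=k_*(g,Q)\in(0,\infty]$ such that (1.5) holds if and only if $k\ge k_*$. Moreover*
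$$
k_*\ge\sup_{s>0}\frac1{2s}\log\frac{g(s)}{-g(-s)},
$$
*with equality when $I=2$. If $g(s)=e^s-1$, then $k_*=1/2$ for every $Q$.*

*Proof.* The set of admissible $k$ is closed. Let $k$ be admissible and apply (1.5) to the vector $x\vee t=(\max(x^i,t))_i$. We have $G^i(x\vee t)\ge0$ if $x^i\le t$, and $G^i(x\vee t)\ge G^i(x)$ otherwise. Hence
$$\sum_{i:\,x^i>t}\pi_ie^{2kx^i}G^i(x)\le0\qquad\text{for all }t.$$
Integrating against $e^{2(k'-k)t}dt$ shows that every $k'>k$ is admissible.

If $x^j=s$ and the other coordinates vanish, (1.5) reads $g(s)+e^{2ks}g(-s)\le0$. This gives the lower bound, which is positive because $g(s)>s>-g(-s)>0$ for $s>0$. When $I=2$, every $x$ has this form with $s\ge0$, up to an additive constant.

For $g(s)=e^s-1$ the lower bound equals $1/2$. At $k=1/2$ the sum in (1.5) is $\sum_{i,j}\pi_iq^{ij}e^{x^j}=0$. ∎

## 2. Characterization of the reduction principle

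### 2.1 Main result

**Theorem 2.1.** *Under Assumptions 1.1–1.3, the following are equivalent.*

*(i) For every running cost $c$, the map $q\mapsto\lambda^c(q)$ is nonincreasing.*

*(ii) For every running cost $c$ and every $q>0$, we have $\lambda^c(q)\le\max_i\lambda_i^c$.*

*(iii) There are a real number $k\ge k_*(g,Q)$ and a function $\Phi\in C^1(\mathbb R^{d'})$ such that, for all $i,v,p$,*
$$
\mu(v)\cdot p+H^i(v,p)=H^i(v,0)+p\cdot a\nabla\Phi(v)+\frac k2|\kappa p|^2. \tag{2.1}
$$

*If (iii) holds, $\lambda^c$ is strictly decreasing unless the functions $H^i(\cdot,0)+c^i$ all coincide. If (iii) fails, there is a running cost $c$ such that*
$$
\lambda^c_1=\dots=\lambda^c_I=0=\lim_{q\to0}\lambda^c(q),\qquad\text{while }\lambda^c(q)>0\text{ for all small }q>0. \tag{2.2}
$$

**Remark 2.1.**

1. The matrix $Q$ is fixed and need not be reversible. Two regimes already force (2.1), in every dimension $d'$.
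2. The coupled cost need not lie between the frozen costs. In (2.2) it lies above all of them. Under (iii), distinct regimes with equal frozen costs give a cost strictly below all of them.

Since (2.2) contradicts both (i) and (ii), it suffices to prove the consequences of (iii) and the last assertion.

### 2.2 Sufficiency

Assume (iii) and put $\bar c^i=H^i(\cdot,0)+c^i$. The field $b=\nabla_pH^i(\cdot,0)$ is bounded and satisfies $\mu+b=a\nabla\Phi$. The system reads
$$
\mathcal L_by^i+\tfrac k2|\kappa\nabla y^i|^2+\bar c^i+qG^i(y)=\lambda^c(q). \tag{2.3}
$$
Outside a large ball, $\Phi+C_\mu|v|^2/(4\|a\|)$ decreases along the flow $\dot v=av$. Hence $e^{2\Phi}$ has Gaussian tails. Let $\nu$ be the probability density proportional to it. The operator $\mathcal L_b$ is symmetric with respect to $\nu$.

Write $\langle u\rangle=\sum_i\pi_i\int u^id\nu$, with products taken regime by regime. Let $\mathbb H=H^1(\nu)^I$, in which $\mathcal T^I$ is dense.

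**An adjoint density.** Fix $q$ and the solution $y$ given by Proposition 1.1. Define on $\mathbb H\times\mathbb H$
$$
\mathcal B(\rho,u)=\big\langle-\tfrac12\nabla\rho\cdot a\nabla u+k\rho\,\nabla y\cdot a\nabla u+q\rho\,G'(y)u\big\rangle,
$$
where $(G'(y)u)^i=\sum_{j\ne i}q^{ij}g'(y^j-y^i)(u^j-u^i)$. We claim that there is $\rho\in\mathbb H$ with
$$
\rho\ge0,\qquad\langle\rho\rangle=1,\qquad\mathcal B(\rho,\cdot)=0. \tag{2.4}
$$

Integrating $u^2\mathcal L_b|v|^2$ by parts and using (1.2) gives $\int|v|^2u^2d\nu\le C\|u\|^2_{H^1(\nu)}$. So $H^1(\nu)$ embeds compactly in $L^2(\nu)$. The coefficients of $\mathcal B$ are bounded, so the Fredholm alternative applies. Since $\mathcal B(\cdot,\mathbf 1)=0$, there is $\rho\ne0$ with $\mathcal B(\rho,\cdot)=0$. We may assume $\rho_+\ne0$.

Let $\xi\in\mathcal T^I$ be nonnegative, set $\chi_\varepsilon(s)=\min(s_+/\varepsilon,1)$, and test with $u=\xi\chi_\varepsilon(\rho)$. The diffusion term containing $\chi_\varepsilon'$ is nonpositive. The drift term containing $\chi_\varepsilon'$ is bounded by $C|\nabla\rho|\mathbf 1_{\{0<\rho<\varepsilon\}}$, so it vanishes as $\varepsilon\to0$. In the coupling term, $\rho^iu^j\le\rho^i_+\xi^j$ and $\rho^iu^i\to\rho^i_+\xi^i$.

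Therefore $\mathcal B(\rho_+,\xi)\ge0$, and by density this holds for all nonnegative $\xi\in\mathbb H$. For $\xi\in\mathcal T^I$, apply it to $\|\xi\|_\infty\mathbf 1\pm\xi$ to get $\mathcal B(\rho_+,\xi)=0$. Normalizing $\rho_+$ gives (2.4).

**Two variational inequalities.** For $w\in\mathbb H$ define
$$
\mathcal D(w)=\big\langle-\tfrac12\nabla\rho\cdot a\nabla w+\tfrac k2\rho|\kappa\nabla w|^2+\rho\bar c\big\rangle,\qquad\mathcal J(w)=\langle\rho\,G(w)\rangle.
$$
Both take values in $(-\infty,\infty]$, the second by (1.1). Integrating (2.3) against $\rho$ gives $\mathcal D(y)+q\mathcal J(y)=\lambda^c(q)$. The integrands are convex, and the first variation of $\mathcal D+q\mathcal J$ at $y$ is $\mathcal B(\rho,\cdot)=0$. Hence
$$
\mathcal D(w)+q\mathcal J(w)\ge\lambda^c(q)\qquad\text{for all }w\in\mathbb H. \tag{2.5}
$$

Now take $\zeta_\varepsilon=\frac1{2k}\log(\rho+\varepsilon)\in\mathbb H$. By (1.5) and (1.1), at almost every point,
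$$
\sum_i\pi_i\rho^iG^i(\zeta_\varepsilon)=\sum_i\pi_ie^{2k\zeta^i_\varepsilon}G^i(\zeta_\varepsilon)-\varepsilon\sum_i\pi_iG^i(\zeta_\varepsilon)\le0.
$$
Thus $\mathcal J(\zeta_\varepsilon)\le0$, and (2.5) yields $\mathcal D(\zeta_\varepsilon)\ge\lambda^c(q)$.

The vector $\nabla\zeta_\varepsilon$ minimizes $p\mapsto-\frac12\nabla\rho\cdot ap+\frac k2(\rho+\varepsilon)|\kappa p|^2$ pointwise. So $\mathcal D(\zeta_\varepsilon)\le\mathcal D(w)+\frac{k\varepsilon}2\langle|\kappa\nabla w|^2\rangle$ for every $w$. Letting $\varepsilon\to0$,
$$
\mathcal D(w)\ge\lambda^c(q)\qquad\text{for all }w\in\mathbb H. \tag{2.6}
$$

**Conclusion.** If each $w^i$ solves the frozen equation of regime $i$, then $\mathcal D(w)=\sum_i\pi_i\lambda_i^c\int\rho^id\nu$. So (2.6) gives (ii).

If $w$ solves the system at speed $sq$ with $0<s<1$, then
$$
\lambda^c(sq)=\mathcal D(w)+sq\mathcal J(w)=(1-s)\mathcal D(w)+s\big(\mathcal D(w)+q\mathcal J(w)\big)\ge\lambda^c(q),
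$$
which is (i).

Suppose equality holds here, so that it holds in (2.5). Each $\rho^i$ is a nonnegative weak supersolution of a scalar elliptic equation with locally bounded coefficients. By the weak Harnack inequality, some $\rho^i$ is positive almost everywhere. Strict convexity then gives $\nabla w^i=\nabla y^i$ and $w^j-w^i=y^j-y^i$ for all $j$.

Thus $w-y$ is a constant multiple of $\mathbf 1$, and subtracting the two systems gives $G(y)=0$. Looking at the largest component shows that all $y^j$ coincide. By (2.3), so do the $\bar c^j$. ∎

### 2.3 The slow switching limit

For $y\in\mathcal T$ let
$$m^i_y=m\big[\nabla_pH^i(\cdot,\nabla y)\big].$$
As in the benchmarks of [BKMS26, Section 4.1], we choose the solutions first and the costs afterwards. Given $y=(y^i)\in\mathcal T^I$, define the running cost
$$
c^i=-\mathcal Ly^i-H^i(\cdot,\nabla y^i). \tag{2.7}
$$
All its frozen costs vanish, and Proposition 1.1 gives $|\lambda^c(q)|\le q\|G(y)\|_\infty$.

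**Lemma 2.2.** *Let $c$ be given by (2.7), and suppose $\lambda^c(q_n)\le0$ for some sequence $q_n\to0$. Then there is $t\in\mathbb R^I$ such that*
$$
\int G^i(y+t)\,dm^i_{y^i}\le0\qquad\text{for all }i\in\mathcal I. \tag{S}
$$

*Proof.* Let $w_n$ be the solution at speed $q_n$, and set $u_n=w_n-y$ and $t_n=u_n(0)$. Adding a constant to $w_n$, we arrange that $\min_it_n^i=0$. The gradients $\nabla u_n^i$ are uniformly bounded, and therefore so are the fields
$$b_n^i=\int_0^1\nabla_pH^i(\cdot,\nabla y^i+s\nabla u^i_n)\,ds.$$
By (2.7),
$$
\mathcal L_{b^i_n}u^i_n=\lambda^c(q_n)-q_nG^i(w_n). \tag{2.8}
$$
With $m_n^i=m[b^i_n]$, Lemma 1.2(c) gives $\int G^i(w_n)\,dm_n^i\le0$.

By (1.1), $G^i(w_n)\ge(Qt_n)^i-C(1+|v|)$. Choosing $i$ with $t_n^i=0$ and integrating shows that $(t_n)$ is bounded. We may therefore assume $t_n\to t$, and we have $G^i(w_n)\ge-C(1+|v|)$ for all $i$.

The function in (2.8) is thus at most $Cq_n(1+|v|)$ and has mean zero under $m^i_n$. Its $L^1(m^i_n)$ norm is therefore $O(q_n)$. Apply Lemma 1.2(c) to $\chi(u_n^i)$, where $\chi(s)=\sqrt{1+s^2}$:
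$$
\tfrac12\int\chi''(u^i_n)|\kappa\nabla u^i_n|^2dm^i_n=-\int\chi'(u^i_n)\,\mathcal L_{b_n^i}u_n^i\,dm_n^i\longrightarrow0.
$$
By Lemma 1.2(b), $\nabla u_n\to0$ in $L^2_{\rm loc}$. Hence $w_n\to y+t$ and $m_n^i\to m^i_{y^i}$ locally uniformly. First moments converge by Lemma 1.2(a). Fatou's lemma applied to $G^i(w_n)+C(1+|v|)$ gives (S). ∎

**For the rest of Section 2, we assume that no running cost satisfies (2.2).** By Lemma 2.2, every $y\in\mathcal T^I$ then satisfies (S) for some $t$. We must deduce (iii).

**Lemma 2.3.** *For $y\in\mathcal T$, the density $m_y:=m_y^i$ does not depend on $i$. For all $y,f\in\mathcal T$ and $\beta>0$,*
$$
\int f\,d(m_{y+f}-m_y)\ \ge\ \omega(\beta)\min\{m_y(f=0),\,m_y(f\ge\beta)\}\ \ge\ 0, \tag{2.9}
$$
*where $\omega(\beta)=\min\{\phi(\beta/2),\phi(-\beta/2)\}>0$.*

*Proof.* Fix $j$, and take $y^j=y+f$ and $y^i=y$ for $i\ne j$. Sum (S) with weights $\pi_i$ and use (1.1). Since $\pi Q=0$, the constants $t$ drop out of the linear part. Discarding some nonnegative terms, we obtain
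$$
\sum_{i\ne j}\pi_iq^{ij}\Big(\int f\,dm^j_{y+f}-\int f\,dm^i_y-\inf_{s\in\mathbb R}\int\phi(f+s)\,dm^i_y\Big)\ge0. \tag{2.10}
$$
Replace $f$ by $\pm\varepsilon f$, drop the infimum, divide by $\varepsilon$ and let $\varepsilon\to0$. By Lemma 1.2(b),
$$\sum_{i\ne j}\pi_iq^{ij}(m_y^j-m_y^i)=0\qquad\text{for every }j.$$
At a given point, choosing $j$ with the largest density shows that all the densities agree.

Now (2.10) bounds the left side of (2.9) from below by $\inf_s\int\phi(f+s)\,dm_y$. If $s\le-\beta/2$, then $\phi(f+s)\ge\omega(\beta)$ on $\{f=0\}$. Otherwise the same bound holds on $\{f\ge\beta\}$. ∎

### 2.4 Rigidity of the invariant densities

We first show that the mass of $m_y$ can be trapped in any two balls.

**Lemma 2.4.** *Let $y\in\mathcal T$ and let $B_1,B_2$ be disjoint open balls. There are $\psi_n\in C_c^\infty(B_1\cup B_2)$ such that*
$$m_{y+\psi_n}(B_1\cup B_2)\to1,\qquad \inf_nm_{y+\psi_n}(B_l)>0\quad(l=1,2).$$

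*Proof.* Fix nonzero functions $\chi_l\in C_c^\infty(B_l)$ with $0\le\chi_l\le1$. Note that $\int\chi_l\,dm\ge2\beta$ implies $m(\chi_l\ge\beta)\ge\beta$ for any probability measure $m$.

**One ball.** By (2.9), the numbers $A_n=\int\chi_1\,dm_{y+n\chi_1}\in(0,1]$ are nondecreasing. With $\beta=A_0/2$,
$$A_{n+1}-A_n\ge\omega(\beta)\min\{m_{y+n\chi_1}(B_1^c),\beta\}.$$
The left side tends to zero, so $m_{y+n\chi_1}(B_1^c)\to0$. The same holds with the indices exchanged.

**Two balls.** For $n\ge n_0$, the continuous function
$$s\mapsto\int(\chi_1-\chi_2)\,dm_{y+s\chi_1+(n-s)\chi_2}$$
is therefore negative at $s=0$ and positive at $s=n$. Let $s_n$ be a zero and set $\psi_n=s_n\chi_1+(n-s_n)\chi_2$. Let $A'_n$ be the common value of $\int\chi_l\,dm_{y+\psi_n}$ for $l=1,2$.

The function $f_n=\psi_{n+1}-\psi_n$ is a combination of $\chi_1$ and $\chi_2$ whose coefficients sum to one. Hence
$$\int f_n\,d(m_{y+\psi_{n+1}}-m_{y+\psi_n})=A'_{n+1}-A'_n,$$
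and $(A'_n)$ is nondecreasing by (2.9). Put $\beta=A'_{n_0}/2$. One coefficient of $f_n$ is at least $1/2$, so $m_{y+\psi_n}(f_n\ge\beta/2)\ge\beta$. Then (2.9) gives
$$A'_{n+1}-A'_n\ge\omega(\beta/2)\min\{m_{y+\psi_n}((B_1\cup B_2)^c),\beta\}.$$
The mass outside the balls thus tends to zero, while each ball has mass at least $A'_{n_0}$. ∎

Small traps, however deep, have almost no effect on ratios of densities.

**Lemma 2.5.** *Let $y,f\in\mathcal T$, with $f$ constant on each of two disjoint balls $B(v_l,2r_0)$, $l=1,2$. Fix $v_*$ outside these balls. For $r\le r_0$ let $\mathcal S_r=C_c^\infty(B(v_1,r)\cup B(v_2,r))$, and set $h_\psi=m_{y+f+\psi}/m_{y+\psi}$.*

*(a) For each compact set $\mathcal K$ there is $C$ such that $\sup_{\mathcal K}h_\psi\le C\inf_{\mathcal K}h_\psi$ for all $\psi\in\mathcal S_{r_0}$.*

*(b) If $r_n\to0$ and $\psi_n\in\mathcal S_{r_n}$, then $h_{\psi_n}/h_{\psi_n}(v_*)\to h_0/h_0(v_*)$ locally uniformly on $\mathbb R^{d'}$.*

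*Proof.* If $d'=1$, then $(\log m[b])'=2(\mu+b)/a$. Since $f'$ and $\psi'$ have disjoint supports, $h_\psi$ is proportional to $h_0$, and both claims follow. Assume now $d'\ge2$.

On $B(v_l,2r_0)$ we have $\nabla f=0$, so the two densities solve the same equation (1.4). Suppose $h_\psi$ attains its maximum $M$ over a smaller closed ball at an interior point. Then $Mm_{y+\psi}-m_{y+f+\psi}$ is a nonnegative solution with a zero, so it vanishes on that ball by Harnack's inequality. The same argument applies to minima. Thus the extreme values of $h_\psi$ on such balls are attained on the boundary.

The complement of the two closed balls of radius $r_0$ is connected, and there the drifts do not depend on $\psi$. Harnack's inequality on this set and the maximum principle above prove (a).

For (b), normalize $m_{y+\psi_n}$ so that it equals $m_y$ at $v_*$. By the local estimates, any subsequence has a further subsequence converging locally uniformly on $\Omega=\mathbb R^{d'}\setminus\{v_1,v_2\}$. The limit is a positive weak solution of (1.4) on $\Omega$ with $b=\nabla_pH^1(\cdot,\nabla y)$. Write it as $um_y$. We show that $u=1$.

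Let $J=(\mu+b)m_y-\frac12a\nabla m_y$. Then $\mathrm{div}J=0$ and $\mathrm{div}(\frac12m_ya\nabla u-uJ)=0$ on $\Omega$. Test the latter equation with $\chi e^{-u}$, where $\chi\in C_c^\infty(\Omega)$, and integrate by parts:
$$
\tfrac12\int\chi e^{-u}|\kappa\nabla u|^2dm_y=\int e^{-u}\mathcal L_b\chi\,dm_y\le\|\mathcal L_b\chi\|_{L^1(m_y)}. \tag{2.11}
$$
Let $\vartheta$ be smooth with values in $[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Put $\varrho_l=|a^{-1/2}(v-v_l)|$ and take
$$
\chi=\vartheta(\varepsilon|v|)\prod_{l=1,2}\vartheta\Big(\frac{\log\varrho_l}{\log\varepsilon}\Big).
$$
On the annuli $\varepsilon\le\varrho_l\le\sqrt\varepsilon$,
$$
|\mathcal L_b\chi|\le C\Big(\frac1{\varrho_l^2\log^2\varepsilon}+\frac{d'-2}{\varrho_l^2|\log\varepsilon|}+\frac1{\varrho_l|\log\varepsilon|}\Big),
$$
and the integral of this bound tends to zero. Elsewhere $|\mathcal L_b\chi|\le C\mathbf 1_{\{|v|\ge1/(2\varepsilon)\}}$. So the right side of (2.11) tends to zero while $\chi\to1$ on $\Omega$. Hence $\nabla u=0$, and $u=u(v_*)=1$.

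The same argument applies to $y+f$. This proves the convergence in (b) on compact subsets of $\Omega$. The maximum principle on small fixed balls around $v_1$ and $v_2$, together with the continuity of $h_0$, extends it to $\mathbb R^{d'}$. ∎

**Proposition 2.6.** *Let $\nu=m_0$. There is $k>0$ such that*
$$m_y=\frac{e^{2ky}\,\nu}{\int e^{2ky}d\nu}\qquad\text{for all }y\in\mathcal T.$$

*Proof.* **Ordering.** In the setting of Lemma 2.5, suppose $f(v_1)>f(v_2)$. We claim that $h_0(v_1)\ge h_0(v_2)$.

Fix $r<\min(r_0,1)$. Let $B_l=B(v_l,r)$ and $E=(B_1\cup B_2)^c$, and take $\psi_n$ from Lemma 2.4. Write $m_n=m_{y+\psi_n}$ and $m'_n=m_{y+f+\psi_n}$. Since $\inf_{B_1}h_{\psi_n}\le1/m_n(B_1)$, Lemma 2.5(a) shows that $h_{\psi_n}$ is bounded on compact sets, uniformly in $n$. The $m_n'$ are tight by Lemma 1.2(a). Hence $m_n(E)\to0$ implies $m'_n(E)\to0$.

By (2.9),
$$
0\le\int f\,d(m'_n-m_n)=\big(f(v_1)-f(v_2)\big)\big(m'_n(B_1)-m_n(B_1)\big)+o(1).
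$$
The masses $m_n(B_l)$ are bounded below, so
$$
\frac{m'_n(B_1)}{m_n(B_1)}\ge1-o(1),\qquad\frac{m'_n(B_2)}{m_n(B_2)}\le1+o(1).
$$
These ratios are averages of $h_{\psi_n}$. Thus there are $\psi\in\mathcal S_r$ and points $x_l\in B_l$ with $h_\psi(x_1)\ge(1-r)h_\psi(x_2)$. Letting $r\to0$ and using Lemma 2.5(b) proves the claim.

**Equal values.** Now let $f\in\mathcal T$ be arbitrary with $f(v_1)=f(v_2)$. Choose $\chi\in\mathcal T$ equal to $1$ near $v_1$ and to $0$ near $v_2$, and set
$$f_n=f-\sum_{l=1,2}\vartheta(n|\cdot-v_l|)\,(f-f(v_l))+\chi/n.$$
The claim applies to $f_n$ for large $n$. The gradients $\nabla f_n$ are uniformly bounded and converge to $\nabla f$ almost everywhere. By Lemma 1.2(b), and then by exchanging $v_1$ and $v_2$, the ratio $m_{y+f}/m_y$ takes the same value at $v_1$ and $v_2$.

**Additivity.** Let $\ell_y=\log(m_y/\nu)$. By the previous step, for $v_1\ne v_2$,
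$$
\ell_y(v_1)-\ell_y(v_2)=\Psi_{v_1,v_2}\big(y(v_1)-y(v_2)\big)
$$
for a function $\Psi_{v_1,v_2}$ that does not depend on $y$. This function vanishes at zero and is continuous by Lemma 1.2(b). For three distinct points and all $s,t\in\mathbb R$,
$$\Psi_{v_1,v_2}(s)+\Psi_{v_2,v_3}(t)=\Psi_{v_1,v_3}(s+t).$$
Taking $s=0$ or $t=0$ shows that $\Psi$ does not depend on the pair of points. It is then additive and continuous, so $\Psi(s)=2ks$ for some $k$. Finally, (2.9) gives $\int f\,dm_f>\int f\,d\nu$ for every nonzero $f\ge0$ in $\mathcal T$, which forces $k>0$. ∎

### 2.5 End of the proof of Theorem 2.1

**The generator is quadratic.** Fix $i$, and set
$$
\Gamma_0(v)=\mu(v)+\nabla_pH^i(v,0)-\tfrac12a\nabla\log\nu(v),\qquad\Gamma(v,p)=\nabla_pH^i(v,p)-\nabla_pH^i(v,0)-kap.
$$
Here $\Gamma_0\in L^2_{\rm loc}$ and $\Gamma$ is continuous. By Proposition 2.6, equation (1.4) for $m_y$ reads
$$
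\int e^{2ky}\big(\Gamma_0+\Gamma(\cdot,\nabla y)\big)\cdot\nabla\xi\,d\nu=0\qquad\text{for all }y,\xi\in\mathcal T. \tag{2.12}
$$
In particular $\int\Gamma_0\cdot\nabla\xi\,d\nu=0$.

Fix $p\ne0$, $\chi\in\mathcal T$ and a smooth $2\pi$-periodic function $R$. In (2.12), take $\xi=\varepsilon\chi R(p\cdot v/\varepsilon)$, and take $y=\varepsilon\sin(p\cdot v/\varepsilon)$ near the support of $\chi$. The contribution of $\Gamma_0$ is $O(\varepsilon)$. Letting $\varepsilon\to0$ and then varying $\chi$ gives
$$\int_0^{2\pi}\Gamma(v,p\cos s)\cdot p\,R'(s)\,ds=0\qquad\text{for every }v.$$
Since $R$ is arbitrary, $s\mapsto\Gamma(v,p\cos s)\cdot p$ is constant. It vanishes where $\cos s=0$, so $\Gamma(v,p)\cdot p=0$. Integrating along rays,
$$H^i(v,p)=H^i(v,0)+\nabla_pH^i(v,0)\cdot p+\tfrac k2|\kappa p|^2,$$
and therefore $\Gamma=0$.

**Reversibility.** Subtract (2.12) from the identity $\int\Gamma_0\cdot\nabla(e^{2ky}\xi)\,d\nu=0$. Since $k>0$, we get $\int\xi e^{2ky}\,\Gamma_0\cdot\nabla y\,d\nu=0$ for all $y,\xi\in\mathcal T$. Hence $\Gamma_0=0$. So $\Phi=\frac12\log\nu$ is $C^1$, and (2.1) holds for every $i$.

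**The threshold.** Fix $x\in\mathbb R^I$. Take $\chi\in\mathcal T$ with $0\le\chi\le1$, $\nu(\chi=1)=\varepsilon$ and $\nu(0<\chi<1)\le\varepsilon^2$. Apply (S) to $y=\chi x$, normalizing $t$ by $\min_it^i=0$. For an index with $t^i=0$, (S) and (1.1) give $\sum_{j\ne i}q^{ij}t^j\le C\varepsilon$. Thus $t=O(\varepsilon)$.

By Proposition 2.6, (S) says that $\int e^{2ky^i}G^i(y+t)\,d\nu\le0$ for each $i$. Summing with weights $\pi_i$,
$$
\nu(\chi=0)\sum_i\pi_iG^i(t)+\varepsilon\sum_i\pi_ie^{2kx^i}G^i(x+t)\le C\varepsilon^2.
$$
The first term is nonnegative by (1.1). Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives (1.5). Hence $k\ge k_*$, and (iii) holds. ∎

## 3. Application to regime-switching forward utilities

### 3.1 A threshold for risk aversion

In regime $i$, let $\theta^i$ be the bounded Lipschitz market price of risk. Let $P^i$ be the orthogonal projection of $\mathbb R^d$ onto the space of traded risks. The power forward utility with relative risk aversion $\gamma=1-\delta$, where $\delta<1$ and $\delta\neq0$, is
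$$U^i(t,x)=\frac{x^\delta}\delta\, e^{y^i(V_t)-\lambda t}.$$
By [HLT20] and [BKMS26, Section 3.3], the pair $(y,\lambda)$ solves the system with
$$
F^i(v,z)=\frac\eta2\big|P^i(z+\theta^i(v))\big|^2+\frac12|z|^2,\qquad g(s)=e^s-1,\qquad\eta=\frac{1-\gamma}\gamma.
$$
Exponential utility corresponds to $\eta=-1$. Logarithmic utility has a linear coupling and a generator free of $z$, so averaging its equations shows that its cost does not depend on $q$.

Let $\Theta^i=\kappa^\top P^i\theta^i$ be the premium on factor risk, and assume $|\eta|\,\mathrm{Lip}(\Theta^i)<C_\mu$. An *extension* of the market adds one stock, driven by a new independent Brownian motion, with bounded Lipschitz Sharpe ratios $s^i(V_t)$.

**Corollary 3.1.** *The cost $\lambda(q)$ is nonincreasing in every extension if and only if the following three conditions hold.*

*(a) $\kappa^\top P^i\kappa=\tau a$ for a number $\tau\in[0,1]$ that does not depend on $i$.*

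*(b) $\Theta^i=\Theta$ does not depend on $i$, and $a^{-1}(\mu+\eta\Theta)$ is a gradient.*

*(c) $1+\eta\tau\ge1/2$.*

*Condition (c) always holds when $\gamma\le2$. For $\gamma>2$ it reads $\tau\le\frac{\gamma}{2(\gamma-1)}$, and for exponential utility it reads $\tau\le1/2$. For a fully hedgeable factor ($\tau=1$), it is equivalent to $\gamma\le2$.*

*Proof.* An extension adds $c^i=\frac\eta2(s^i)^2$ to the generator. Up to a common additive constant, every running cost arises in this way: take $s^i=\sqrt{2c^i/\eta+M}$ with $M$ large. Moreover
$$H^i(v,p)-H^i(v,0)=\eta\,\Theta^i(v)\cdot p+\tfrac12p\cdot(a+\eta\kappa^\top P^i\kappa)p.$$
So (2.1) is equivalent to (a) and (b), with $k=1+\eta\tau$. Conclude by Theorem 2.1 and Lemma 1.3. ∎

The number $\tau$ is the hedgeable share of the factor variance. Within one regime, (a) is the eigenvalue equality condition of [ASS20]. For a one-dimensional factor, (a) and (b) only require that this share and the factor premium be the same in all regimes.

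**Remark 3.1.** Beyond the threshold, counterexamples are plentiful. Assume (a), (b) and $I=2$, so that $m_y$ is proportional to $e^{2ky}m_0$. With $f=y^2-y^1$, condition (S) requires
$$\int e^f\,dm_{y^1}\int e^{-f}\,dm_{y^2}\le1,\qquad\text{that is,}\qquad\mathrm{Cov}_{m_{y^1}}\big(e^f,e^{(2k-1)f}\big)\ge0.$$
If $k<1/2$, this fails for every nonconstant $f$. By Lemma 2.2, every pair $y^1\ne y^2$ in $\mathcal T$ then yields, through (2.7), a running cost satisfying (2.2).

### 3.2 The one-stock model

The experiments of [BKMS26, Section 4.2] use two regimes and one stock, with $d=d'=1$, $P^i=1$ and $dV_t=-\mu_0V_t\,dt+\kappa\,dW_t$. There the running cost is tied to the factor premium, so Theorem 2.1 does not decide monotonicity. We show that it can fail in this model for every risk aversion $\gamma\neq1$.

**Proposition 3.2.** *Let the market prices of risk be $\varepsilon\theta^i$. Set $r=q^{12}+q^{21}$, $f=\theta^1-\theta^2$ and $h=\frac12\big((\theta^1)^2-(\theta^2)^2\big)$. For fixed $q>0$, as $\varepsilon\to0$,*
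$$
\lambda(q)=\ell_\varepsilon+\varepsilon^3\eta^2\kappa\,\pi_1\pi_2\int_0^\infty e^{-(\mu_0+rq)t}\,\mathbb E\big[f(V_0)h'(V_t)\big]dt+O(\varepsilon^4),
$$
*where $V$ is stationary and $\ell_\varepsilon$ does not depend on $q$.*

*In particular, suppose $f>0$ and $h$ is nondecreasing and nonconstant. Then for any $q_1<q_2$ and all small $\varepsilon>0$, the difference $\lambda(q_1)-\lambda(q_2)$ has the sign of $\kappa$.*

*Proof.* Here $C_0=O(\varepsilon^2)$ and $C_v=O(\varepsilon)$. By Proposition 1.1, the derivatives $(y^i)'$ and the gap $\Delta=y^1-y^2$ are $O(\varepsilon^2)$, uniformly in $v$. Hence
$$
\mathcal Ly^i+q(Qy)^i+\tfrac\eta2\varepsilon^2(\theta^i)^2+\varepsilon\eta\kappa\theta^i(y^i)'=\lambda+O(\varepsilon^4). \tag{3.1}
$$
Let a bar denote the $\pi$-average, set $S=\frac12\sum_i\pi_i(\theta^i)^2$, and let $\nu_0$ be the Gaussian invariant law of $V$. Averaging (3.1) gives
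$$
\lambda=\varepsilon^2\eta\int S\,d\nu_0+\varepsilon\eta\kappa\int\big(\bar\theta\,\bar y'+\pi_1\pi_2f\Delta'\big)\,d\nu_0+O(\varepsilon^4). \tag{3.2}
$$
Equation (3.1) also gives
$$-\mathcal L\bar y=\varepsilon^2\eta S-\lambda+O(\varepsilon^3),\qquad(rq-\mathcal L)\Delta=\varepsilon^2\eta h+O(\varepsilon^3).$$
By the energy estimate and the Gaussian Poincaré inequality, these errors change $\bar y'$ and $\Delta'$ by $O(\varepsilon^3)$ in $L^2(\nu_0)$. To that order, $\bar y'$ does not depend on $q$, and
$$\Delta'(v)=\varepsilon^2\eta\int_0^\infty e^{-(\mu_0+rq)t}\,\mathbb E[h'(V_t)\mid V_0=v]\,dt.$$
Substituting in (3.2) proves the expansion. Under the additional assumptions, the expectation in the statement is positive for $t>0$, so the integral is strictly decreasing in $q$. ∎

## Appendix A. Proof of Proposition 1.1

If $u\in C^2$ has at most linear growth, then $u-\varepsilon|v|^2$ attains its maximum. By (1.2), at a maximum point,
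$$
\mathcal Lu+M|\nabla u|\le C_M\varepsilon. \tag{A.1}
$$

**Comparison.** Maximize $y^i-w^i-\varepsilon|v|^2$ over $(v,i)$. At the maximum, $G^i(y)\le G^i(w)$. Since $H^i$ is Lipschitz in $p$ on bounded sets, (A.1) gives $\lambda(q)\le\ell+C\varepsilon$. The other inequality is symmetric.

**Discounted system.** We use a standard scalar result. If $h(v,p)$ is bounded and Lipschitz, with constant $L$ in $v$, and $r>0$, then $ru=\mathcal Lu+h(v,\nabla u)$ has a bounded $C^2$ solution with $|\nabla u|\le L/(r+C_\mu)$. See [FHT09] and [HLT20, Section 2] for the construction and the bound, and [GT01] for interior regularity. Uniqueness and the sup-norm estimates below follow from (A.1).

Let $\mathcal C$ be the set of $y$ with $\|y^i\|_\infty\le K/r$ and $\mathrm{Lip}(y^i)\le R_0$. Choose $M$ so that $x\mapsto Mx^i+qG^i(x)$ is nondecreasing in each coordinate on $[-K/r,K/r]^I$. Its partial derivatives sum to $M$, so it is $M$-Lipschitz for the maximum norm. Let $\varphi$ be the projection onto the closed ball of radius $R_0$. For $y\in\mathcal C$, solve
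$$
(r+M)u^i=\mathcal Lu^i+H^i\big(v,\varphi(\nabla u^i)\big)+My^i+qG^i(y).
$$
Then $\|u^i\|_\infty\le K/r$. Since $C_0+C_vR_0=C_\mu R_0$,
$$\mathrm{Lip}(u^i)\le\frac{(C_\mu+M)R_0}{r+M+C_\mu}\le R_0.$$
The map $y\mapsto u$ is a contraction of $\mathcal C$ in the sup norm, with ratio $M/(r+M)$. Its fixed point $y_r$ solves
$$ry_r^i=\mathcal Ly_r^i+H^i(v,\nabla y_r^i)+qG^i(y_r).$$

**Vanishing discount.** Maximize $y_r^i-y_r^j-\varepsilon|v|^2$ over $(v,i,j)$. At the maximum, $y_r^i$ is the largest component and $y_r^j$ the smallest. So $G^i(y_r)\le0$ and $G^j(y_r)\ge q_{\min}(y_r^i-y_r^j)$. Subtracting the two equations and using (A.1) gives
$$q\,q_{\min}(y^i_r-y^j_r)\le2K+C\varepsilon$$
at that point. Letting $\varepsilon\to0$ yields the stated bound on the differences, uniformly in $r$.

By interior estimates, along a sequence $r\to0$ the functions $y_r-y_r^1(0)$ converge in $C^2_{\rm loc}$, and the numbers $ry_r^1(0)$ converge. The limits solve (1.3). ∎
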